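\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\pd}{PD}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{On the limits of stability for feature vectors of persistence diagrams
with applications to break detection}
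\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krebs and Rademacher sort the points of a persistence diagram by birth time, bound the instability of the resulting vector, and derive a functional central limit theorem for break detection. We ask how far these results can be improved if any measurable rule for listing the points of a diagram is allowed. We treat \v Cech and Vietoris--Rips diagrams of dimension $1\le k\le d-1$ of a sufficiently large number $r$ of points in a convex body in $\R^d$.

For independent uniform points, every rule has a discontinuity within distance $O_\p(r^{-3/2-1/d})$ of the cloud. For the planar \v Cech filtration, a simple rule attains this radius $r^{-2}$ up to a factor $r^{o(1)}$, whereas the earlier bound guarantees $r^{-6}$.

For Bernoulli shifts with a bounded density and $L^p$-approximation rate $\gamma(m)$, the functional central limit theorem for the sorted vectors holds if $\sum_m m^{-1/2}\gamma(m)^{p/(p+1)}<\infty$. For every monotone rate violating this condition and every listing rule, we construct a stationary process whose CUSUM statistic diverges. For $p=2$, the critical rate is therefore $m^{-3/4}$ instead of $m^{-3}$.
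\end{abstract}

\section{Introduction}

We study what it costs to write a persistence diagram as an ordered list of its points, first in terms of stability and then in terms of the dependence that a test for structural breaks can tolerate. For background on persistent homology we refer to Edelsbrunner and Harer \cite{EH}.

Our starting point is the work of Krebs and Rademacher \cite{KR}. Let $M\subset\R^d$ be a convex body and $x\in M^r$ a point cloud. They consider the radius $\rho(x)$ up to which the points can be moved without changing the order of the filtration times. Their Theorems 2.4 and 2.6 bound the volume of $\{\rho\le t\}$ by a multiple of $r^4t$ for the Vietoris--Rips filtration and of $r^{2(d+1)}t$ for the \v Cech filtration. Within the radius $\rho$, the vector of features sorted by birth is Lipschitz continuous. From this they deduce that the feature vectors of a time series of clouds are $L^p$-$m$-approximable if the approximation coefficients $\gamma_p(m)$ of the clouds satisfy
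\begin{equation}\label{E:KR}
 \sum_{m\ge1}\gamma_p(m)^{1/(p+1)}<\infty .
\end{equation}
For $p\ge2$, a functional central limit theorem (FCLT) and a CUSUM test follow.

The diagram itself is Lipschitz continuous in the cloud \cite{CEH}. The small radius and the exponent in \eqref{E:KR} are thus caused by the passage to a list, and one may hope to avoid them by listing the features in a better way. We give lower bounds that hold for every rule that lists the points of a diagram of dimension $1\le k\le d-1$.

The article has three parts. The first concerns $r$ independent uniform points. For both filtrations, the distance from the cloud to the nearest discontinuity of the feature vector is at most of order
\[
 r^{-3/2-1/d},
\]
whatever the rule. For the \v Cech filtration in the plane, this exponent is attained by dividing the diagram into horizontal strips of width $1/r$ and sorting by birth within each strip. So in this case the exponent $2(d+1)=6$ can be lowered to any number above $2$, and to no number below $2$. We do not prove a matching result for the Vietoris--Rips filtration or for $d\ge3$.

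The second part concerns Bernoulli shifts with a bounded density. As a condition for approximability, \eqref{E:KR} cannot be weakened for any rule. The FCLT for the sorted features, however, only needs
\begin{equation}\label{E:Crit}
 \sum_{m\ge1} m^{-1/2}\,\gamma_p(m)^{p/(p+1)}<\infty
\end{equation}
for some $p\ge1$. In the third part we show that \eqref{E:Crit} is the exact condition on the rate. If it fails for a monotone rate, then for every rule there is a stationary process with that rate whose CUSUM statistic tends to infinity.

\medskip
It is known that unordered points in the plane admit no continuous ordering, see Dym et al.\ \cite{DLS}. Sverdlov et al.\ \cite{SFHD} compare orderings by means of covering numbers. That points of a diagram can be exchanged along a loop of filtrations was observed by Cerri et al.\ \cite{CEF}, and Chambers et al.\ \cite{Ch} classify the local causes for distance functions on plane curves. These works give no bounds for diagrams of random clouds, whose points are dependent and may involve distant parts of the cloud. Our lower bound starts from the isolated simplices and cross-polytopes familiar from Kahle \cite{Ka} and shields them, so that they affect no other feature at any scale. It then uses a Poincar\'e inequality for antisymmetric functions, an idea that goes back to the local exclusion estimate of Dyson and Lenard \cite{DL}.

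The upper bound requires an estimate for close pairs of features as $r\to\infty$. Chazal and Divol \cite{CD} obtain densities of expected diagrams for fixed $r$, and Biscio et al.\ \cite{BCHS} work with spatially bounded features. We handle features of any spatial extent through the anti-isolation lemma from the theory of graph separators \cite{Ma,PW}.

For $L^p$-$m$-approximability we refer to H\"ormann and Kokoszka \cite{HK}. Limit theorems for discontinuous functions under coupling conditions are given by Dedecker and Prieur \cite{DP} and Berkes et al.\ \cite{BHS}. The sufficiency of \eqref{E:Crit} is a short consequence of a smoothing argument as in \cite{DP} and of the projective criterion of Maxwell and Woodroofe \cite{MW} and Peligrad and Utev \cite{PU}. That criterion is optimal among general stationary sequences \cite{PU}. The main new point here is that \eqref{E:Crit} is necessary for persistence diagrams, however they are listed.

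\medskip
We use the following notation. The Euclidean norm is $\|\cdot\|$, closed balls are $B(z,s)$, and $|x-y|_\infty=\max_i\|x_i-y_i\|$ for clouds. We write $\lambda^n$ for Lebesgue measure and $\uplus$ for the union of multisets. Positive constants $c,C$ may change from line to line. Homology is taken over a fixed field.

Section~\ref{S:Stab} contains the results on stability, Section~\ref{S:Dep} those on dependent feature vectors, and Section~\ref{S:Test} those on break detection. The proofs are in Section~\ref{S:Proofs}, and the external results are stated in the appendix.

\section{Stability of arbitrary listings under small perturbations}\label{S:Stab}

Throughout, $M\subset\R^d$ is compact and convex with nonempty interior, $d\ge2$ and $1\le k\le d-1$. A simplex enters the \v Cech filtration at the radius of its smallest enclosing ball, and the Vietoris--Rips filtration at its diameter. Unless stated otherwise, the results hold for both. For $x\in M^r$, the diagram $\pd_k(x)$ is a multiset of at most $N_k=\binom r{k+1}$ features $(\bb,\dd)$ with $\bb<\dd\le\diam M$.

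A \emph{listing} is a Borel map $L$ which assigns to each such diagram $P$ a vector in $([0,\diam M]^2)^{N_k}$ whose off-diagonal entries are the points of $P$, with multiplicity. The positions of these entries and the diagonal points in the other positions may depend on $P$ in any way. The feature vector and its stability radius are
\[
 Z_L(x)=L(\pd_k(x)),\qquad
 \rho_L(x)=\inf\{|x-y|_\infty:\ y\in M^r,\ Z_L\text{ is discontinuous at }y\}.
\]
The \emph{birth listing} pads the diagram with copies of $(0,0)$ and sorts lexicographically. This is the representation of \cite{KR} with a fixed convention for ties and padding. It is continuous wherever the order of the filtration times is locally constant.

\begin{theorem}[Lower bound for all listings]\label{T:Lower}
Let $X$ be uniform on $M^r$. There are $c>0$ and $r_0$, depending only on $M$ and $k$, such that for all $r\ge r_0$, every listing $L$ and all $t>0$,
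\[
 \p(\rho_L(X)\le t)\ \ge\ (1-e^{-cr})\big(1-\exp(-c\,r^{3/2+1/d}\,t)\big).
\]
\end{theorem}

In particular, a bound $\p(\rho_L(X)\le t)\le C^*t$ for all $t>0$ forces $C^*\ge c\,r^{3/2+1/d}$.

For $\theta\in[0,1]$, the \emph{strip listing} $L_{r,\theta}$ sorts the features lexicographically by
\[
 \big(\lfloor r\dd-\theta\rfloor,\ \bb,\ \dd\big)
\]
and then appends copies of $(0,0)$. The offset $\theta$ is chosen by averaging, as in the shifting technique of Hochbaum and Maass \cite{HM}.

\begin{theorem}[The exponent is attained in the plane]\label{T:Upper}
Consider the \v Cech filtration with $d=2$ and $k=1$, and let $X$ be uniform on $M^r$. There are deterministic offsets $\theta_r$ such that, for every $\eps>0$,
\[
 \p\big(\rho_{L_{r,\theta_r}}(X)\ge r^{-2-\eps}\big)\to1\qquad(r\to\infty).
\]
\end{theorem}

The main step is the following separation property of the entire diagram.

\begin{proposition}\label{P:Sep}
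In the setting of Theorem~\ref{T:Upper}, let $\eps\in(0,1)$. With probability tending to one, no two features satisfy both $|\bb_1-\bb_2|\le2r^{-2-\eps}$ and $|\dd_1-\dd_2|\le r^{-1}$.
\end{proposition}

\begin{remark}
The exponent has a simple interpretation. A number of features proportional to $r$ lies in a square of side $r^{-1/d}$, so neighbors are $r^{-1/2-1/d}$ apart. Rotating two neighbors about each other by half a turn restores the diagram, and the list must jump on the way. There are order $r$ such pairs, and their contributions add up.
\end{remark}

\begin{remark}
The case $k=0$ is excluded because all births are then zero, and sorting the finite deaths is continuous. Moreover, our bounds concern lists that are functions of the diagram. They say nothing about other encodings, such as the tropical coordinates of Kali\v snik \cite{Kal}.
\end{remark}

\section{Feature vectors of weakly dependent point clouds}\label{S:Dep}

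Now $r$ is fixed. As in \cite[Assumption 3.2]{KR}, we observe a Bernoulli shift
\[
 \cX_t=(X_{t,1},\dots,X_{t,r})=F(\epsilon_t,\epsilon_{t-1},\dots)\in M^r
\]
with iid innovations. Let $\cX_0^{(m)}$ arise from $\cX_0$ by replacing $\epsilon_{-m},\epsilon_{-m-1},\dots$ with independent copies, and put
\[
 \gamma_p(m)=\sum_{i=1}^r\E\big[\|X_{0,i}-X_{0,i}^{(m)}\|^p\big]^{1/p},\qquad 1\le p<\infty .
\]
A \emph{rate} is a positive nonincreasing sequence $\gamma$ with limit zero. The class $\mathcal B_p(\gamma)$ consists of the Bernoulli shifts for which $\cX_0$ has a bounded density and $\gamma_p(m)\le\gamma(m)$ for all $m\ge1$. We write $Z_t=Z_L(\cX_t)$ and $Z_0^{(m)}=Z_L(\cX_0^{(m)})$.

The first result shows that the exponent in \eqref{E:KR}, and hence Theorem 3.4 of \cite{KR}, cannot be improved by any change of listing.

\begin{theorem}\label{T:Approx}
There is an $r_1=r_1(d,k)$ with the following property. For $r\ge r_1$, every listing, every $p\ge1$ and every rate $\gamma$, there are a process in $\mathcal B_p(\gamma)$ and a $c>0$ such that
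\[
 \E\big[\|Z_0-Z_0^{(m)}\|^p\big]^{1/p}\ge c\,\gamma(m)^{1/(p+1)}\qquad(m\ge1).
\]
\end{theorem}

The FCLT does not require approximability of the feature vectors. Call $L$ \emph{regular} if there are a measurable function $\rho^*\ge0$ on $M^r$ and a constant $C$ such that
\begin{equation}\label{E:Reg}
\begin{split}
 &\lambda^{dr}(\rho^*\le s)\le Cs\quad\text{for all }s>0,\\
 &\|Z_L(x)-Z_L(y)\|\le C|x-y|_\infty\quad\text{if }|x-y|_\infty<\rho^*(x).
\end{split}
\end{equation}
For the birth listing, this is the stability result of \cite{KR}. It can also be seen directly, and in the same way for the strip listings. The filtration times are Lipschitz and semialgebraic. Their order, among each other and relative to the strip boundaries, is therefore locally constant outside an algebraic hypersurface. On a ball that avoids this hypersurface, each coordinate of $Z_L$ is a fixed filtration time. We take $\rho^*$ to be the distance to the hypersurface and apply Theorem~\ref{A:Tube}.

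\begin{theorem}\label{T:FCLT}
Let $L$ be regular, let $\cX_0$ have a bounded density, and assume \eqref{E:Crit} for some $p\ge1$. Then, for every Lipschitz function $f\colon\R^{2N_k}\to\R^\nu$, the limit $\Gamma=\lim_n n^{-1}\Cov(\sum_{t\le n}f(Z_t))$ exists and
\[
 \frac1{\sqrt n}\sum_{t=1}^{\lfloor n\,\cdot\rfloor}\big(f(Z_t)-\E f(Z_0)\big)\Rightarrow W_\Gamma
\]
in the Skorohod space on $[0,1]$, where $W_\Gamma$ is a Brownian motion with covariance matrix $\Gamma$.
\end{theorem}

\begin{example}
If $\gamma_p(m)\asymp m^{-a}$, then \eqref{E:KR} requires $a>p+1$, while \eqref{E:Crit} requires $a>(p+1)/(2p)$. Consider also the delay embedding of a linear process $\sum_ja_j\epsilon_{t-j}$ from \cite[Example 3.3]{KR}. Suppose that the innovations are bounded, the cloud has a bounded density and $\|a_j\|\asymp j^{-b}$ with $b>1$. Hoeffding's inequality gives $\gamma_p(m)=O(m^{1/2-b})$ for every $p$. Taking $p$ large, Theorem~\ref{T:FCLT} covers every $b>1$. The sufficient condition displayed in that example needs $b>6$ for $p=2$.
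\end{example}

\section{The limit of testing for structural breaks}\label{S:Test}

The tests in \cite[Section 4]{KR} are built from the CUSUM statistic
\[
 \cS_{n,v}=\frac1{\sqrt n}\Big(\sum_{t=1}^vf(Z_t)-\frac vn\sum_{t=1}^nf(Z_t)\Big).
\]
Suppose that Theorem~\ref{T:FCLT} applies, that $\Gamma$ is invertible and that $\widehat\Gamma_n$ is consistent. The continuous mapping theorem gives
\[
 \max_{v\le n}\cS_{n,v}^T\widehat\Gamma_n^{-1}\cS_{n,v}\Rightarrow\sup_{0\le s\le1}\sum_{i=1}^\nu B_i(s)^2
\]
with independent Brownian bridges $B_i$. So the test keeps its asymptotic level under \eqref{E:Crit}. This is as far as one can go.

\begin{theorem}[Divergence under the null hypothesis]\label{T:Counter}
Let $r\ge r_1$, let $L$ be any listing and let $p\ge1$. Let $\gamma$ be a rate with
\[
 \sum_{m\ge1}m^{-1/2}\gamma(m)^{p/(p+1)}=\infty .
\]
Then there are a process in $\mathcal B_p(\gamma)$ and a coordinate function $f\colon\R^{2N_k}\to\R$ such that $|\cS_{n,\lfloor n/2\rfloor}|\to\infty$ in probability.
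\end{theorem}

The process is stationary, so there is no break. Nevertheless the test rejects with probability tending to one whenever the variance estimate is bounded in probability. Together, Theorems~\ref{T:FCLT} and \ref{T:Counter} give an equivalence. For $r\ge r_1$ and a regular listing, the FCLT holds for all processes in $\mathcal B_p(\gamma)$ and all Lipschitz $f$ if and only if $\sum_mm^{-1/2}\gamma(m)^{p/(p+1)}<\infty$.

\section{Technical details}\label{S:Proofs}

\subsection{Shielded features and the lower bound}

For a finite set $Y$, let $K_u(Y)$ be its complex at time $u$ and put $\mathcal H_u(Y)=H_k(K_u(Y))$. We use that deleting a vertex with contractible link preserves the homotopy type. The first lemma provides a \emph{core} $A$ and a \emph{shield} $S$ such that moving the core moves exactly one feature.

\begin{lemma}\label{L:Shield}
There are nonempty open sets $U\subset B(0,\frac12)^{n_1}$ and $U'\subset B(0,\frac12)^{n_2}$, with $U\times U'$ contained in a product of pairwise disjoint balls, and a bi-Lipschitz diffeomorphism $(\beta,\zeta)\colon U\to Q\times Q'$ with the following properties. The set $Q'$ is an open box, and $Q\subset(0,1)^2$ is an open square at positive distance from the diagonal. For $A\in U$, $S\in U'$ and every finite set $O$ disjoint from $B(0,300)$,
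\begin{equation}\label{E:Split}
 \pd_k(S)=\emptyset,\qquad \pd_k(A\cup S\cup O)=\{\beta(A)\}\uplus\pd_k(S\cup O).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the core.} For the Vietoris--Rips filtration, let $A$ be a small perturbation of $\{\pm e_1,\dots,\pm e_{k+1}\}$ with distinct distances. Let $\bb$ be the largest non-antipodal distance and $\dd$ the smallest antipodal one. The complex is a $k$-sphere at times in $[\bb,\dd)$, a proper subcomplex of this sphere before, and a cone afterwards. Since $\bb$ and $\dd$ are the lengths of different edges, their gradients are independent.

For the \v Cech filtration, let $A$ be a small perturbation of a regular $(k+1)$-simplex whose facets have distinct circumradii. Let $\bb$ be the largest of these and $\dd$ the circumradius of $A$. The same description of the complex holds. The gradient of $\bb$ is nonzero and vanishes at the vertex opposite to its facet. The gradient of $\dd$ does not vanish at that vertex, because the circumcenter is in the relative interior of the simplex.

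In both cases $\pd_k(A)=\{\beta(A)\}$ on an open set on which $\beta=(\bb,\dd)$ is a smooth submersion.

\emph{Step 2: remote points.} Call $s$ \emph{remote} from a finite set $Y$ if $\dist(s,Y)>2\diam Y$ and some $y_0\in Y$ satisfies $\langle y-y_0,s-y_0\rangle<0$ for all other $y\in Y$. We claim that adding $y_0$ to a simplex $\sigma\subset Y\cup\{s\}$ with $s\in\sigma$ and $|\sigma|\ge2$ does not change its filtration time. For the diameter this is clear, since $y_0$ is the point of $Y$ nearest to $s$.

For the \v Cech filtration, put $y_0=0$ and let $B(z,R)$ be the smallest ball containing $\sigma$. Then $z=\alpha s+(1-\alpha)\bar y$, where $\bar y$ is a convex combination of points of $\sigma\cap Y$ on the boundary sphere. As $R>\diam Y$, we have $0<\alpha<1$, and $s$ is on the sphere too. Suppose that $\|z\|>R$. Then $\|y\|^2<2\langle z,y\rangle$ for every $y\in B(z,R)$. Since $\langle\bar y,s\rangle\le0$, the choice $y=s$ gives $\alpha>1/2$ and the choice $y=\bar y$ gives $\alpha<1/2$. This contradiction proves the claim.

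Thus the link of $s$ is at each time empty or a cone with apex $y_0$. As $k\ge1$, we obtain $\pd_k(Y\cup\{s\})=\pd_k(Y)$.

\emph{Step 3: the shield.} Take a finite $5^\circ$-net of directions. For each of them in turn, choose a nearby unit vector $w$ such that $\langle\cdot,w\rangle$ is injective on $A$ and the shield points already chosen, and add a large multiple of $w$ to $S$. We can arrange two things.
\begin{enumerate}
\item[(i)] Each new point is remote from the set of its predecessors, both with and without $A$ (when this set is nonempty).
\item[(ii)] For each $a\in A$, every direction makes an angle less than $10^\circ$ with $s-a$ for some $s\in S$.
\end{enumerate}
By Step 2, $\pd_k(S)=\emptyset$ and $\pd_k(A\cup S)=\{\beta(A)\}$. Rescale so that $A\cup S$ lies in the interior of $B(0,\frac12)$. All the conditions are open, so the submersion theorem gives $U$, $U'$ and $(\beta,\zeta)$.

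\emph{Step 4: large times.} Let $u\ge100$, $a\in A$, $s\in S$ and $y\in B(a,u)$. Since $\|s-a\|\le1$, the law of cosines gives
\begin{equation}\label{E:Cos}
 \|y-s\|\le u\qquad\text{if }\|y-a\|\le u-1\text{ or }\angle(y-a,s-a)\le80^\circ .
\end{equation}
We show that $K_u(S\cup O)\subset K_u(A\cup S\cup O)$ is a homotopy equivalence. By (ii) and \eqref{E:Cos}, $B(a,u)\subset\bigcup_{s\in S}B(s,u)$. The nerve theorem then settles the \v Cech case.

In the Vietoris--Rips case, we delete the points $a\in A$ one by one. Call a vertex $y$ of the link of $a$ outer if $\|y-a\|>u-1$. Two adjacent outer vertices subtend an angle less than $70^\circ$ at $a$, because its cosine is at least $(2(u-1)^2-u^2)/(2u^2)>0.48$. Given an outer $y$, choose $s$ with $\angle(y-a,s-a)<10^\circ$. By \eqref{E:Cos}, $y$ and all its neighbors in the link are within distance $u$ of $s$. Hence the outer vertices can be deleted from the link without changing its homotopy type. What remains is a cone with apex any point of $S$. So the link of $a$ is contractible.

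\emph{Step 5: splitting.} The inclusions induce a morphism of persistence modules
\[
 \mathcal H_u(A\cup S)\oplus\mathcal H_u(S\cup O)\to\mathcal H_u(A\cup S\cup O).
\]
For $u\le100$ it is an isomorphism, since no edge joins $A\cup S$ to $O$ and $\mathcal H_u(S)=0$. For $u\ge100$ it is an isomorphism by Step 4, since $\mathcal H_u(A\cup S)=0$. This proves \eqref{E:Split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Lower}]
\emph{Step 1: conditioning.} Place at least $cr$ disjoint balls of radius $300r^{-1/d}$ in $M$. Call such a ball good if the points of $X$ in it, after translation and scaling by $r^{1/d}$, can be ordered to form an element of $U\times U'$. Each ball is good with probability bounded away from zero. Moving one point changes the number $N$ of good balls by at most two. By the bounded differences inequality, $N\ge cr$ with probability at least $1-e^{-cr}$. We work on this event.

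Divide $Q$ into $\lfloor\sqrt{N/2}\rfloor^2$ equal squares, of side $h\le Cr^{-1/2}$. Let $A_1,\dots,A_N$ be the rescaled cores and put $y_i=\beta(A_i)$. We condition on the good balls, the labels of the points in each role, all points outside the cores, the values $\zeta(A_i)$, and the small square $Q_i$ containing $y_i$. Then the $y_i$ are independent, and the density of $y_i$ on $Q_i$ lies between $ch^{-2}$ and $Ch^{-2}$.

The cloud is now a function $x(y)$ of $y\in\prod_iQ_i$ which is $Cr^{-1/d}$-Lipschitz for the norms $|\cdot|_\infty$. Repeated use of \eqref{E:Split} gives
\[
 r^{1/d}\pd_k(x(y))=\{y_1,\dots,y_N\}\uplus P
\]
with $P$ independent of $y$. By the pigeonhole principle, we can fix at least $N/4$ disjoint pairs $(i,j)$ with $Q_i=Q_j$. Exchanging $y_i$ and $y_j$ leaves $Z_L(x(y))$ unchanged.

\emph{Step 2: antisymmetric functions.} Let $\mathcal N$ be the set of $y$ for which some $y_i$ equals another $y_j$ or a point of $P$. It lies in finitely many affine subspaces of codimension two. For a chosen pair and $y\notin\mathcal N$, let $\chi_{ij}(y)$ be $1$ if the feature $y_i$ is listed before $y_j$, and $-1$ otherwise. This function changes sign when $y_i$ and $y_j$ are exchanged.

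Let $\mathcal D$ be the set of discontinuities of $y\mapsto Z_L(x(y))$. The function $\chi_{ij}$ is constant near each point outside $\mathcal N\cup\mathcal D$. As the complement of $\mathcal N$ is connected, $\mathcal D$ is nonempty. Let $g(y)$ be the $|\cdot|_\infty$-distance to $\mathcal D$. Then $g$ is invariant under the exchanges, and
\begin{equation}\label{E:g}
 \rho_L(x(y))\le Cr^{-1/d}g(y),\qquad \sum_i\|\nabla_{y_i}g\|\le1\quad\text{a.e.}
\end{equation}

For $0\le s<s'$ put $\psi=(\min(g,s')-s)_+$. Suppose that a segment $[y,y']$ avoids $\mathcal N$ and that $\chi_{ij}(y)\ne\chi_{ij}(y')$. Then it meets $\mathcal D$, so $\psi(y)+\psi(y')\le|y-y'|_\infty$. Hence $\chi_{ij}\psi$ is $1$-Lipschitz along all segments that avoid $\mathcal N$. Since $\mathcal N$ has codimension two, $\chi_{ij}\psi$ extends to a Lipschitz function on $\prod_iQ_i$.

\emph{Step 3: the Poincar\'e inequality.} By antisymmetry, $\chi_{ij}\psi$ has Lebesgue integral zero over $(y_i,y_j)\in Q_i\times Q_j$. The $L^1$-Poincar\'e inequality on this cube and the bounds on the two densities give
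\[
 \E\psi\le Ch\,\E\big[\1\{s<g<s'\}(\|\nabla_{y_i}g\|+\|\nabla_{y_j}g\|)\big].
\]
We sum over the pairs and use \eqref{E:g}. With $G(s)=\p(g>s)$ and $a=N/(4Ch)\ge cr^{3/2}$, this yields
\[
 a(s'-s)G(s')\le a\,\E\psi\le G(s)-G(s').
\]
Iterating over $n$ equal steps gives $G(s)\le(1+as/n)^{-n}$, and so $G(s)\le e^{-as}$. The theorem follows from the first inequality in \eqref{E:g}.
\end{proof}

\subsection{Separation of features in the plane}

In this subsection we rescale by $\sqrt r$, so that $X$ consists of $r$ uniform points in $W=\sqrt rM$. Fix $\eps\in(0,1)$, let $r$ be large, and put
\[
 \ell=\log r,\qquad w=r^{-1/2},\qquad t=r^{-3/2-\eps},\qquad \eta=r^{-\eps/2},\qquad \kappa=5+\lceil2/\eps\rceil .
\]
The symbol $\tO$ hides constants and powers of $\ell$ that depend only on $M$ and $\eps$. The expected number of $j$-tuples of distinct points of $X$ in a set $E\subset W^j$ is $O(\lambda^{2j}(E))$. We write $\delta_\omega=\dist(\cdot,\omega)$, and call a triangle \emph{small} if it is acute with circumradius at most $\ell$.

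\begin{lemma}\label{L:Tri}
\begin{enumerate}
\item[(a)] Fix two segments. The pairs $(p_1,p_2)$ which complete them to small triangles whose circumradii differ by at most $w$ have measure $\tO(w)$, uniformly in the segments.
\item[(b)] The small triangles in a given disc of radius $15\ell$ with circumradius in a given interval of length $2w$ have measure $\tO(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the base be $(\pm v,0)$. If the triangle is acute with circumradius $R$, its apex is $(\xi,\pm y)$ with $|\xi|<v$ and $y=h+\sqrt{v^2+h^2-\xi^2}$, where $h=\sqrt{R^2-v^2}$. As $\partial y/\partial h\le2$, the apexes with $R\in I\subset(v,\ell]$ have area at most
\begin{equation}\label{E:Apex}
 8v\int_I\frac{R\,dR}{\sqrt{R^2-v^2}}\le8\ell^{3/2}\int_I\frac{dR}{\sqrt{R-v}} .
\end{equation}
Divide the line into intervals of length $w$. The $j$th interval that meets $(v,\ell]$ receives area $\tO(\sqrt{w/j})$, and the squares of these areas sum to $\tO(w)$. The Cauchy--Schwarz inequality gives (a). For (b), integrate \eqref{E:Apex} over the base and use $\int_0^Rv(R-v)^{-1/2}dv\le2\ell^{3/2}$.
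\end{proof}

A feature may die far from the edge at which it is born. The next two lemmas restrict the possible locations. The first is a form of the anti-isolation lemma, see \cite{PW}. We include a proof by the pushing argument for important separators of Marx \cite{Ma}.

\begin{lemma}\label{L:Anti}
Let $Y_1,\dots,Y_n$ be connected vertex sets of a finite graph with a common vertex $o$. Suppose that each $Y_j$ has at most $K\ge1$ outside neighbors and contains a vertex $z_j$ that lies in none of the other sets. Then $n\le(2K)^{2K+1}$.
\end{lemma}

\begin{proof}
The number $\phi(Y)$ of outside neighbors of $Y$ is submodular. Put $T=\{z_1,\dots,z_n\}$ and fix paths $P_j\subset Y_j$ from $o$ to $z_j$. We maintain an index set $I$ and a vertex set $D\ni o$, starting with all indices and $D=\{o\}$, such that
\[
 D\cup P_j\subset Y_j,\qquad \phi(Y_j)\le K,\qquad Y_j\cap T=\{z_j\}\qquad(j\in I).
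\]
Suppose $|I|\ge2$. Let $\phi^*(D)$ be the minimum of $\phi$ over the sets that contain $D$ and avoid $T$. The intersection of two of the $Y_j$ is such a set, so $\phi^*(D)\le2K$. Let $Y^*$ be a minimizer that is maximal for inclusion. Since $\phi(Y_j\cap Y^*)\ge\phi(Y^*)$, submodularity gives $\phi(Y_j\cup Y^*)\le\phi(Y_j)$. We replace $Y_j$ by $Y_j\cup Y^*$.

Each $P_j$ contains an outside neighbor of $Y^*$. Hence at least $|I|/(2K)$ of these paths contain the same one, say $y$. We keep their indices and replace $D$ by $Y^*\cup\{y\}$. If at least two indices remain, $\phi^*(D)$ has strictly increased, by the maximality of $Y^*$. So a single index remains after at most $2K+1$ rounds.
\end{proof}

\begin{lemma}\label{L:Few}
Let $\omega\subset\R^2$ be finite. Let $\sigma\subset\omega$ be an edge with midpoint $o$ and length $2v\le2\ell$ such that $\omega\cap B(o,v)=\sigma$, and let $0<u\le2\ell$. Call $z$ a \emph{candidate} if $\delta_\omega(z)>u$ and there is a set $A\subset B(z,3\ell)\setminus B(o,v)$ of at most $\kappa$ points such that a component $H$ of $\{\delta_{\omega\cup A}>v\}$ satisfies
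\[
 z\in H,\qquad o\in\overline H,\qquad \delta_{\omega\cup A}\le u\ \text{ on }H.
\]
Then the candidates are covered by $C_\kappa$ discs of radius $12\ell$, where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{proof}
It suffices to bound the number $n$ of candidates $z_1,\dots,z_n$ with mutual distances above $12\ell$. Let $A_j$ and $H_j$ be the associated sets. Near $o$, each set $\{\delta_{\omega\cup A_j}>v\}$ consists of the two cusps between the discs of radius $v$ about the endpoints of $\sigma$. After discarding at most half of the candidates, all $H_j$ therefore contain a common point $o'$. For $l\ne j$ we have $\delta_{\omega\cup A_j}(z_l)>u$, and so $z_l\notin H_j$.

Put $V=\{\delta_\omega>v\}$. Its boundary consists of finitely many circular arcs of radius $v$. The sectors joining these arcs to their centers lie in the respective Voronoi cells and do not overlap. Comparing areas shows that $\partial V$ has length at most $18\pi v$ in any disc of radius $2v$. By the coarea inequality, for each $a\in A_j$ there is a circle about $a$ with radius in $(v,2v)$ that meets $\partial V$ in at most $56$ points and misses $o'$ and $z_j$.

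Let $U_j$ be the union of the open discs bounded by these circles. Then $U_j\subset B(z_j,5\ell)$, and $V\cap\partial U_j$ has at most $K=\kappa(\kappa+56)$ components. We call them the pieces of index $j$.

Form a graph whose vertices are $o'$, the $z_j$ and all pieces. These are disjoint, path-connected and relatively closed subsets of $V$. Join two of them if some path in $V$ connects them and meets no third one. Let $\Pi_j$ be the set of pieces of index $j$ that are disjoint from $H_j$. Let $Y_j$ be the set of vertices that can be reached from $o'$ without using $\Pi_j$. Then $Y_j$ has at most $K$ outside neighbors. A path from $o'$ to $z_j$ in $H_j$ shows that $z_j\in Y_j$.

Suppose that $z_l\in Y_j$ for some $l\ne j$. Then a path in $V$ joins $o'$ to $z_l$ and avoids the pieces in $\Pi_j$. Put $D_j=\bigcup_{a\in A_j}B(a,v)\subset U_j$. As $H_j$ is a component of $V\setminus D_j$ and $z_l\notin H_j$, the path meets $D_j$. After its last visit to $D_j$, it crosses a piece of index $j$. This piece lies in the same component of $V\setminus D_j$ as $z_l$. Hence it belongs to $\Pi_j$, which is a contradiction. So Lemma~\ref{L:Anti} applies and bounds $n$.
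\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:Sep}]
\emph{Step 1: typical clouds.} Call two distinct edges \emph{matched} if their lengths are at most $2\ell$ and differ by at most $4t$. One of the edges has an endpoint outside the other, and this endpoint is confined to an annulus of area $\tO(t)$. So the expected number of matched pairs is $\tO(r^2t)$. The following properties hold with probability tending to one.
\begin{enumerate}
\item[(G1)] $\delta_X\le\ell/2$ on $W$.
\item[(G2)] Every disc of radius $30\ell$ contains at most $\ell^3$ points.
\item[(G3)] For each small triangle, with circumcenter $z$ and circumradius $R$, the annulus $R\le\|y-z\|\le R+2\eta$ contains at most $\kappa-2$ points.
\item[(G4)] The midpoints of matched edges are more than $30\ell$ apart.
\end{enumerate}
Properties (G1) and (G2) follow from binomial tail bounds and a net of $O(r)$ discs. For (G1) we use that, by convexity, a disc of radius $\ell/4$ centered in $W$ meets $W$ in area at least $c\ell^2$. The expected numbers of violations of (G3) and (G4) are $\tO(r\eta^{\kappa-4})$ and $\tO(rt)$, and both tend to zero.

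Assume (G1)--(G4), and suppose that two features satisfy $|\bb_1-\bb_2|\le2t$ and $|\dd_1-\dd_2|\le w$. Let $\sigma_i,o_i,\tau_i,z_i,H_i$ be associated with them as in Theorem~\ref{A:Planar}. By (G1), $\dd_i\le\ell/2$. Thus $\sigma_1,\sigma_2$ are matched, and $\tau_1\ne\tau_2$ are small.

\emph{Step 2: both $z_1$ and $z_2$ are within $5\ell$ of $\{o_1,o_2\}$.} We count the possible quadruples $(\sigma_1,\sigma_2,\tau_1,\tau_2)$. By (G4), each triangle shares vertices with at most one of the two edges.

If the triangles have no common vertex, each has a vertex that belongs to none of the other three simplices. Integrating over these two vertices gives $\tO(w)$ by Lemma~\ref{L:Tri}(a). Each further vertex outside the edges contributes $\tO(1)$, and the edges contribute $\tO(r^2t)$.

If the triangles have a common vertex, one of the edges shares no vertex with the other three simplices. Integrating over this edge first gives $\tO(rt)$. A vertex of $\tau_1\setminus\tau_2$ and a vertex of $\tau_2\setminus\tau_1$ then give $\tO(w)$. All other vertices lie within $O(\ell)$ of a common vertex and contribute $\tO(r)$ together. So this case has probability $\tO(r^2tw)$.

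\emph{Step 3: one center, say $z_1$, is farther than $5\ell$ from $o_1$ and $o_2$.} Let $A$ consist of $X\cap B(z_1,\dd_1+2\eta)$, together with all of $\tau_2$ if $\tau_2$ has a vertex in that set. By (G3), $|A|\le\kappa$. Moreover $\tau_1\subset A\subset B(z_1,3\ell)$, and both edges lie in $\omega=X\setminus A$. We claim that, for given $(\omega,\sigma_1,\sigma_2)$ and a given size of $A$, the possible sets $A$ have Lebesgue measure $\tO(w/\eta)$.

Let $u$ be the multiple of $\eta$ in $[\dd_1,\dd_1+\eta)$. Then $\delta_\omega(z_1)>u$ and $\delta_X\le u$ on $H_1$. So $z_1$ is a candidate for $(\omega,\sigma_1,u)$. There are $\tO(1/\eta)$ values of $u$. By Lemma~\ref{L:Few}, $A$ lies in one of $\tO(1/\eta)$ discs $B(q,15\ell)$ that are determined by $(\omega,\sigma_1)$. Fix such a disc. If $\tau_2\subset A$, Lemma~\ref{L:Tri}(a) bounds the measure of the possible $A$ by $\tO(w)$.

Otherwise $\tau_2\subset\omega$. We show that $\dd_2$ then belongs to a set of $\tO(1)$ numbers determined by $(\omega,\sigma_2,q)$. Put $D=B(q,20\ell)$. If $z_2\in D$, then $\dd_2$ is the circumradius of three points of $\omega\cap B(q,21\ell)$, and (G2) leaves at most $\ell^9$ choices.

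If $z_2\notin D$, let $H'$ be the component of $\{\delta_\omega>\bb_2\}\setminus\operatorname{int}D$ that contains $z_2$. All its points are at least $5\ell$ from $A$. Hence $H'\subset H_2$ and $\delta_\omega=\delta_X$ on $H'$, so that $\dd_2=\max_{H'}\delta_\omega$. If $H'$ meets $\partial D$, it is determined by one of the at most $\ell^3+1$ arcs of $\partial D\cap\{\delta_\omega>\bb_2\}$. If it does not, then $H'=H_2$ is one of the at most two components of $\{\delta_\omega>\bb_2\}$ with $o_2$ in their closure.

So $\dd_2$ has $\tO(1)$ possible values, and Lemma~\ref{L:Tri}(b) applied to $\tau_1$ again gives measure $\tO(w)$. Summing over the discs proves the claim.

There are at most $r^j$ ways to choose the labels of a set $A$ of size $j\le\kappa$. Given the other points, its joint density is $O(r^{-j})$. Summing over the matched pairs among the other points, we find that this case has probability $\tO(r^2tw/\eta)=\tO(r^{-\eps/2})$. This completes the proof.
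\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:Upper}]
After rescaling, the strips have width $w$, and we have to show that the radius is at least $t$. There are at most $2r$ features, since their triangles are Delaunay triangles. Put $t'=r^{-3/2}/\ell$. For a uniform offset, the probability that some death is within $t'$ of a strip boundary is at most $4rt'/w=4/\ell$. Fix an offset $\theta_r$ for which this bound holds. It does not depend on $\eps$, and $t<t'$ for large $r$.

Next consider the tuples of at most four points of $X$ with diameter at most $3\ell$. Call such a tuple fragile if moving each point by at most $t$ can produce two equal points, a right angle or four concyclic points. By Theorem~\ref{A:Tube}, the expected number of fragile tuples is $\tO(rt)=o(1)$. We may therefore assume that there is none, that no death is within $t'$ of a strip boundary, and that (G1) and the conclusion of Proposition~\ref{P:Sep} hold.

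Let $y$ range over the convex set $\{y\in W^r:|y-X|_\infty\le t\}$. We have $\delta_y\le\ell$ on $W$. As there is no fragile tuple, the local maxima of $\delta_y$ are the circumcenters of the acute triangles with empty circumdisc, and the labels of these triangles do not depend on $y$. So the number of features is constant.

Consequently, the matching in Theorem~\ref{A:Planar}(a) is locally a bijection between features. Composing these bijections along the segment from $X$ to $y$ shows that each birth and death moves by at most $t$. No feature reaches a strip boundary. The births within a strip differ by more than $2t$ at $X$, so they keep their strict order. Hence the strip listing is continuous at every $y$ with $|y-X|_\infty<t$.
\end{proof}

\subsection{Dependent feature vectors}

From now on, constants may also depend on $r$, $p$, $L$, $f$ and the bound on the density.

\begin{proof}[Proof of Theorem~\ref{T:FCLT}]
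Let $g$ be a coordinate of $f\circ Z_L$ and $\cF_t=\sigma(\epsilon_s:s\le t)$. Put $\Delta=|\cX_0-\cX_0^{(m)}|_\infty$ and $D=\E[\Delta^p\mid\cF_{-m}]$. As $g$ is bounded, \eqref{E:Reg} gives, for every $s>0$,
\[
 |g(\cX_0)-g(\cX_0^{(m)})|\le C\big(s+\1\{\rho^*(\cX_0^{(m)})\le s\}+\1\{\Delta>s\}\big).
\]
The cloud $\cX_0^{(m)}$ has the law of $\cX_0$ and is independent of $\cF_{-m}$. Thus, almost surely and for all rational $s>0$,
\[
 \big|\E[g(\cX_0)\mid\cF_{-m}]-\E g(\cX_0)\big|\le C(s+Ds^{-p}).
\]
We optimize over $s$ before taking expectations, which gives the bound $CD^{1/(p+1)}$. Since $p+1\ge2$,
\[
 \big\|\E[g(\cX_0)\mid\cF_{-m}]-\E g(\cX_0)\big\|_{L^2}\le C(\E D)^{1/(p+1)}\le C\gamma_p(m)^{p/(p+1)}.
\]
As $\sum_{n\ge m}n^{-3/2}\le3m^{-1/2}$, condition \eqref{E:Crit} implies the hypothesis of Theorem~\ref{A:MW} for each coordinate. The martingale approximations of the coordinates form a vector martingale with stationary ergodic increments. This gives the existence of $\Gamma$ and, by the martingale central limit theorem, convergence of the finite-dimensional distributions. Tightness follows from the invariance principle for each coordinate.
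\end{proof}

Both counterexamples use jumps of the feature vector at all scales. We put $r_1=2(n_1+n_2)$, with $n_1,n_2$ from Lemma~\ref{L:Shield}.

\begin{lemma}\label{L:Jumps}
Let $r\ge r_1$ and let $L$ be any listing. There are a probability space $(\Omega,\mu)$ and a map $x\colon\Omega\to M^r$ whose law has a bounded density, as well as measure-preserving bijections $T_j$, sets $E_j\subset\Omega$ and signed coordinate functions $f_j$ $(j\ge1)$, such that:
\begin{enumerate}
\item[(a)] $|x\circ T_j-x|_\infty\le C8^{-j}$ and $c8^{-j}\le\mu(E_j)\le8^{-j}$;
\item[(b)] the sets $E_j$ are pairwise disjoint, and so are the sets $T_jE_j$;
\item[(c)] $f_j(Z_L(x\circ T_j))-f_j(Z_L(x))\ge c$ on $E_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take two shielded cores as in Lemma~\ref{L:Shield}, and let each of the other $r-r_1$ points range over a unit ball. Place all these groups at mutual distances above $1000$. A fixed similarity maps the whole arrangement into $M$, and we suppress it in the notation. By \eqref{E:Split}, the diagram is $\{y_1,y_2\}\uplus P$ with $y_1,y_2\in Q$. The part $P$ does not depend on the cores and has no feature born before time $100$.

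Write $y_{1,2}=y_0\pm\varrho(\cos\vartheta,\sin\vartheta)$. Let $\vartheta$ be uniform on the circle. Let $y_0$, $\varrho$ and all other coordinates be uniform on a small box on which $\varrho$ is bounded away from zero and $y_1,y_2\in Q$. This defines $(\Omega,\mu)$ and $x$. Let $T_j$ increase $\vartheta$ by $\pi8^{-j}$.

Let $I$ be the position of $y_1$ in the list. Applying $T_j$ exactly $8^j$ times exchanges $y_1$ and $y_2$. This preserves the diagram and therefore changes $I$. By invariance of $\mu$,
\[
 \mu(I\circ T_j\ne I)\ge8^{-j}.
\]
On this event, the entry in position $I$ changes from $y_1$ to the rotated $y_2$, a point of $P$ or a diagonal point. Each of these is at distance at least $c$ from $y_1$. Hence one of the $4N_k$ signed coordinates satisfies (c) on a set $E_j'$ of measure exactly $8^{-j}/(4N_k)$.

Put $F_j=\bigcup_{i>j}(E_i'\cup T_iE_i')$ and $E_j=E_j'\setminus(F_j\cup T_j^{-1}F_j)$. Then (b) holds. Since $\mu(F_j)\le\frac27\mu(E_j')$, we have $\mu(E_j)\ge\frac37\mu(E_j')$.
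\end{proof}

We now define the processes. Let $u(m)=c_0\gamma(m)^{p/(p+1)}$, where $c_0>0$ is small and $u(1)\le1/8$. Put
\[
 m_j=\max\{m:u(m)\ge8^{-j}\},
\]
and ignore the finitely many $j$ for which there is no such $m$. Then $m_j\ge m$ if and only if $8^{-j}\le u(m)$. Consequently
\begin{equation}\label{E:Levels}
 \sum_{j:\,m_j\ge m}8^{-j}\ge\frac{u(m)}8,\qquad \sum_{j:\,m_j\ge m}8^{-j(p+1)}\le2u(m)^{p+1}.
\end{equation}
The innovations are $\epsilon_t=(V_t,\xi_t)$. Here $V_t$ has law $\mu$, and $\xi_t=(\xi_{t,a})_{a\ge1}$ is an independent sequence of iid standard normal variables. Let $J_{t,j}\in\{0,1\}$ be a fixed function of $\xi_{t-1},\dots,\xi_{t-m_j}$, to be specified below, and set
\begin{equation}\label{E:Process}
 \cX_t=\begin{cases}x(T_jV_t)&\text{if }V_t\in E_j\text{ and }J_{t,j}=1\text{ for some }j,\\ x(V_t)&\text{otherwise.}\end{cases}
\end{equation}
By Lemma~\ref{L:Jumps}(b), the law of the argument of $x$ is at most $2\mu$. So $\cX_0$ has a bounded density. The clouds $\cX_0$ and $\cX_0^{(m)}$ can differ only if $V_0\in E_j$ for some $j$ with $m_j\ge m$, and then by at most $C8^{-j}$. By \eqref{E:Levels},
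\[
 \gamma_p(m)^p\le Cu(m)^{p+1}=Cc_0^{p+1}\gamma(m)^p .
\]
For small $c_0$, the process \eqref{E:Process} therefore belongs to $\mathcal B_p(\gamma)$.

\begin{proof}[Proof of Theorem~\ref{T:Approx}]
Take $J_{t,j}=\1\{\xi_{t-m_j,1}>0\}$. If $m_j\ge m$, the coupling changes $J_{0,j}$ with probability $1/2$, independently of $V_0$. Lemma~\ref{L:Jumps} and \eqref{E:Levels} give
\[
 \E\|Z_0-Z_0^{(m)}\|^p\ge c\sum_{j:\,m_j\ge m}\mu(E_j)\ge c\,u(m).\qedhere
\]
\end{proof}

\subsection{Divergence of the CUSUM statistic}

\begin{proof}[Proof of Theorem~\ref{T:Counter}]
By \eqref{E:Levels} and the assumption,
\[
 \sum_j8^{-j}\sqrt{m_j}\ge\frac12\sum_j8^{-j}\sum_{m\le m_j}m^{-1/2}\ge\frac1{16}\sum_mm^{-1/2}u(m)=\infty .
\]
There are finitely many signed coordinates. So for one of them, say $f$, the series over the $j$ with $f_j=f$ still diverges. The sign of $f$ does not affect the assertion. Put $g=f\circ Z_L\circ x$. For these $j$,
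\[
 \alpha_j:=\int_{E_j}(g\circ T_j-g)\,d\mu\in[c8^{-j},C8^{-j}].
\]
Choose disjoint finite sets $I_1,I_2,\dots$ of such indices with $\sum_{j\in I_a}\alpha_j\sqrt{m_j}\ge a$. In \eqref{E:Process}, take
\[
 J_{t,j}=\1\Big\{\sum_{i=1}^{m_j}\xi_{t-i,a}>0\Big\}\qquad(j\in I_a),
\]
and $J_{t,j}=0$ for all other $j$. Conditionally on the whole array $\xi$, the $f(Z_t)$ are independent and bounded, with
\[
 \E[f(Z_t)\mid\xi]=\int g\,d\mu+\sum_{a\ge1}Y_{t,a},\qquad Y_{t,a}=\sum_{j\in I_a}\alpha_jJ_{t,j}.
\]
The series converges uniformly. Let $\cS_n^{(a)}$ be the CUSUM statistic of $(Y_{t,a})_t$ at $\lfloor n/2\rfloor$. Then
\begin{equation}\label{E:Dec}
 \cS_{n,\lfloor n/2\rfloor}=\sum_{a\ge1}\cS_n^{(a)}+R_n,\qquad\sup_n\E R_n^2<\infty,
\end{equation}
and the $\cS_n^{(a)}$ are independent in $a$.

Each sequence $(Y_{t,a})_t$ is stationary, bounded and finitely dependent. Let $\sigma_a^2$ be its long-run variance. For $j\in I_a$, the covariance of $J_{t,j}$ and $\xi_{t-i,a}$ equals $(2\pi m_j)^{-1/2}$ if $1\le i\le m_j$, and is zero otherwise. The Cauchy--Schwarz inequality gives
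\[
 \sigma_a\ge\lim_{n\to\infty}\frac1n\Cov\Big(\sum_{t=1}^nY_{t,a},\sum_{t=1}^n\xi_{t,a}\Big)=\sum_{j\in I_a}\alpha_j\sqrt{\frac{m_j}{2\pi}}\ge\frac a{\sqrt{2\pi}} .
\]
By the invariance principle for finitely dependent sequences, $\cS_n^{(a)}\Rightarrow N(0,\sigma_a^2/4)$, and the distribution functions converge uniformly. We condition on the other summands in \eqref{E:Dec}. For all $K>0$ and all $a$, this gives
\[
 \limsup_{n\to\infty}\p\Big(\Big|\sum_{a'}\cS_n^{(a')}\Big|\le K\Big)\le\limsup_{n\to\infty}\ \sup_{z\in\R}\p\big(|\cS_n^{(a)}-z|\le K\big)\le\frac{4K}a .
\]
Let $a\to\infty$. Since $R_n$ is bounded in probability, the assertion follows.
\end{proof}

\appendix
\section{External results}

\begin{theorem}[Wongkew \cite{Wo}]\label{A:Tube}
Let $\Sigma\subset\R^n$ be the zero set of a nonzero polynomial of degree at most $D$, and let $0<t\le R$. The points of a ball of radius $R$ that lie within distance $t$ of $\Sigma$ have volume at most $C_{n,D}R^{n-1}t$.
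\end{theorem}

In the next theorem, part (a) is the stability theorem \cite{CEH}. Part (b) is the standard description of planar \v Cech persistence by Alexander duality and the elder rule \cite{EH}.

\begin{theorem}\label{A:Planar}
Consider the \v Cech filtration of finite clouds in the plane.
\begin{enumerate}
\item[(a)] The diagrams $\pd_1(x)$ and $\pd_1(y)$ can be matched, using diagonal points if necessary, so that each coordinate changes by at most $|x-y|_\infty$.
\item[(b)] The features of $\pd_1(x)$ correspond bijectively to the local maxima of $\delta_x$. For almost every $x$, each feature $(\bb,\dd)$ has an edge $\sigma$ of length $2\bb$ and an acute triangle $\tau$ of circumradius $\dd$ with the following properties. The closed disc with diameter $\sigma$ and the closed circumdisc of $\tau$ contain no further points of $x$. Let $o$ be the midpoint of $\sigma$, $z$ the circumcenter of $\tau$, and $H$ the component of $\{\delta_x>\bb\}$ containing $z$. Then $o\in\overline H$ and $\max_H\delta_x=\delta_x(z)=\dd$. Distinct features have distinct edges and distinct triangles.
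\end{enumerate}
\end{theorem}

\begin{theorem}[Maxwell and Woodroofe \cite{MW}; Peligrad and Utev \cite{PU}]\label{A:MW}
Let $Y_t=G(\epsilon_t,\epsilon_{t-1},\dots)$ be a centered, square integrable, real Bernoulli shift. Put $\Sigma_n=Y_1+\dots+Y_n$ and $\cF_t=\sigma(\epsilon_s:s\le t)$, and assume that
\[
 \sum_{n\ge1}n^{-3/2}\big\|\E[\Sigma_n\mid\cF_0]\big\|_{L^2}<\infty .
\]
Then there is an $(\cF_n)$-martingale $(M_n)$ with stationary, ergodic, square integrable increments such that $\|\Sigma_n-M_n\|_{L^2}=o(\sqrt n)$. Moreover, $n^{-1/2}\Sigma_{\lfloor n\,\cdot\rfloor}$ converges weakly to a Brownian motion with variance $\E M_1^2$.
\end{theorem}

\end{document}
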